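# LINEAR MARKOV DECISION PROCESSES WITH ARBITRARY REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Generalized Linear MDP (GLMDP) pairs linear transitions with a separately modeled reward, but its guarantees need known reward features and a known link. We remove both requirements. Suppose the transitions are linear in $d$ known features, there are $A$ actions, the horizon is $H$, and the reward lies in an **arbitrary** class $\mathcal R$ accessed only through offline regression. With $N\le T$ reward labels over $T$ episodes, our oracle-efficient algorithm has regret $\widetilde O\big(T\sqrt{dAH^3\log|\mathcal R|/N}+d^4H^4\big)$. We prove that the first term is optimal in every parameter, even for a learner that is given the transitions. When rewards are known, linear or generalized linear, the same method has regret $\widetilde O(\sqrt{dH^3T}+d^4H^4)$, where $d$ counts all features. This rate is also minimax optimal. For linear MDPs with polynomially many actions, it improves the best bound we know of by a factor $\sqrt d$.

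## 1 INTRODUCTION

In many applications of reinforcement learning (RL), transitions are recorded automatically, while rewards are expensive to label and hard to model. The paper *Generalized Linear Markov Decision Process* (henceforth [GLMDP]) addresses this asymmetry. It keeps the linear transitions of Jin, Yang, Wang and Jordan (2020), and gives the reward its own features and a link function, so that the two parts can be learned from different data.

How far can this separation go? One would like to fit the reward by any supervised method and let its prediction error determine the regret. There are three obstacles. A general regression method supplies no pointwise confidence bonus. Replacing the bonus by forced exploration gives regret $T^{2/3}$. Finally, value iteration makes the transition regression pay for the reward class, which is why $d_r$ appears in the offline transition term of [GLMDP].

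**The framework.** At each step $h\in[H]$ we assume only that

$$\mathbb P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle,\qquad \mathbb E[R_h\mid x_h=x,a_h=a]=r_h(x,a),\tag{1}$$

where $\phi(x,a)\in\mathbb R^d$ is known, $\mu_h$ is an unknown vector of signed measures, and $r_h$ is learnable by regression.

**Algorithm and results.** Our main tool is an exploration routine that covers all $\varepsilon$-optimal policies. It uses no labels, and its regret depends only polylogarithmically on $\varepsilon$. Replaying the cover provides independent data for two regressions, one for rewards and one for transitions. Neither pays for the complexity of the other's targets.

**Contributions.**

- We reduce RL under (1) to **offline regression**, with polylogarithmically many oracle calls per step (Theorem 1).
- We prove a **matching lower bound** for label budgets up to one label per episode (Theorem 2).
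- We obtain the **minimax rate $\sqrt{dH^3T}$** for linear MDPs and GLMDPs with polynomially many actions (Theorem 3).

Section 2 sets up the model, Section 3 describes the algorithm, Section 4 states the guarantees, and Section 5 discusses their limits. The appendices contain related work (A), pseudocode (B) and proofs (C–G).

## 2 THE ARBITRARY-REWARD FRAMEWORK

The state space $\mathcal S$ is measurable, the action set is $[A]$, and each episode starts at a fixed state $x_1$. Write $z=(x,a)$ and $P_hv(z)=\mathbb E[v(x_{h+1})\mid z_h=z]$. Right after acting, the learner may request a *label* $R_h\in[0,1]$, whose law depends only on $(h,z_h)$. Reward accrues whether or not it is labeled.

Policies may be randomized and history dependent. Inside $\mathbb E_\pi$, a function with index $h$ is evaluated at step $h$ of a fresh trajectory of $\pi$. Define

$$V^\pi=\mathbb E_\pi\sum_hr_h,\qquad \mathrm{SubOpt}(\pi)=\sup_{\pi'}V^{\pi'}-V^\pi,\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{SubOpt}(\pi_t).$$

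We write $[y]_a^b$ for $y$ clipped to $[a,b]$. The symbol $\widetilde O$ hides powers of $\log(2dHAT/\delta)$.

An *estimate* is a tuple $Q=(Q_h)$ with $0\le Q_h\le H-h+1$. It determines values, costs and Bellman residuals:

$$V_h=\max_aQ_h(\cdot,a),\quad V_{H+1}=0,\qquad c_h=V_h-Q_h,\qquad \zeta_h=r_h+P_hV_{h+1}-Q_h .$$

Put $G(\pi)=\mathbb E_\pi\sum_hc_h$. The greedy policy $\pi^0$ of $Q$ has $G(\pi^0)=0$.

**Definition 1.** *$Q$ is $\varepsilon$-accurate if $\mathbb E_\pi\sum_h|\zeta_h|\le\frac12(G(\pi)+\varepsilon)$ for every $\pi$.*

Thus $Q$ may be coarse along policies that it already knows to be poor. The estimate $Q\equiv0$ is $2H$-accurate.

**Proposition 1.** *Let $Q$ be $\varepsilon$-accurate.*

*(a) $\mathrm{SubOpt}(\pi)\le2G(\pi)+\varepsilon$ for every $\pi$.*

*(b) If the residuals $\zeta'$ of an estimate $Q'$ satisfy $\mathbb E_\pi\sum_h|\zeta_h'|\le\frac1{20}(G(\pi)+\varepsilon)$ for every $\pi$, then $Q'$ is $\varepsilon/2$-accurate.*

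## 3 ALGORITHMS

*Cover-and-Regress Value Iteration* (CRVI) runs in epochs, each of which halves $\varepsilon$. Let $L=C_0\log(2dHAT/\delta)$ for a large constant $C_0$, and set

$$\beta=d^3H^3L^6,\quad\gamma=2L\beta,\quad B=LH^2,\quad\lambda=d^2L^4,\quad\eta=\frac1{dHL^3},\quad\Xi=2\gamma dHL .$$

An epoch with accuracy $\varepsilon\le 2H$ also uses

$$\alpha=\frac{\varepsilon}{16\gamma H^2},\qquad m=\lfloor\Xi/\varepsilon\rfloor+1,\qquad n=m+\lceil dH^3L^5/\varepsilon^2\rceil .$$

### 3.1 COVERING THE NEAR-OPTIMAL POLICIES

The routine COVER$(c,\varepsilon,\sigma)$ receives the current costs and functions $\sigma_h^2\ge H$. It starts with no data. Before its episode $t$, it forms

$$\Lambda_{t,h}=\lambda I+\sum_{s<t}\omega_{s,h}(z_{s,h})\phi(z_{s,h})\phi(z_{s,h})^\top,\quad u_{t,h}(z)=\|\phi(z)\|_{\Lambda_{t,h}^{-1}},\quad\omega_{t,h}=\frac1{u_{t,h}+\alpha\sigma_h^2},$$

$$\widehat P_{t,h}v(z)=\phi(z)^\top\Lambda_{t,h}^{-1}\sum_{s<t}\omega_{s,h}(z_{s,h})\phi(z_{s,h})v(x_{s,h+1}).\tag{2}$$

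With these weights, $u$ behaves like the inverse of a visit count, whereas the usual bonus behaves like its inverse square root. From $W_{t,H+1}=0$, the routine computes backwards

$$\begin{aligned}
\rho_{t,h}&=\beta+2\eta\sum_{s<t}W_{t,h+1}(x_{s,h+1}),\\
J_{t,h}&=\min\big\{B,\ \gamma u_{t,h}+(\widehat P_{t,h}W_{t,h+1}-\rho_{t,h}u_{t,h})_+\big\}-c_h,\qquad W_{t,h}=\max_aJ_{t,h}(\cdot,a).
\end{aligned}\tag{3}$$

Every state has an action of zero cost, so $0\le W_{t,h}\le B$. The routine stops if $W_{t,1}(x_1)\le\varepsilon$ or $t>m$. Otherwise it plays the greedy policy $\pi_t$ of $J_t$. The backup is pessimistic, so an episode is played only when its expected bonus exceeds its cost.

COVER returns the final $\Lambda_h,u_h,\omega_h,\widehat P_h$, the functions $b_h=\min\{H,\beta u_h\}$, and a mixture $p$. The mixture puts mass $1/m$ on each policy played and the remaining mass on $\pi^0$.

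### 3.2 ONE EPOCH

**Variances.** Call COVER with $\sigma^2\equiv H$. From its output define

$$\sigma_h^2=H+\Big([\widehat P_hV_{h+1}^2]_0^{H^2}-\big([\widehat P_hV_{h+1}]_0^H\big)^2\Big)_++\frac{6H^2}{\varepsilon}b_h.\tag{4}$$

**Transitions.** Call COVER with this $\sigma$, and run its mixture $p$ for $n$ unlabeled episodes. Let $z_1,\dots,z_n$ be their pairs at step $h$. For responses $Y_1,\dots,Y_n$, put

$$\Gamma_h=\lambda I+\frac{4m}n\sum_i\omega_h(z_i)\phi(z_i)\phi(z_i)^\top,\qquad\widehat w_h(Y)=\Gamma_h^{-1}\frac{4m}n\sum_i\omega_h(z_i)\phi(z_i)Y_i.\tag{5}$$

With $Y_i=V_{h+1}(x_{i,h+1})$, estimate $P_hV_{h+1}$ by $y_h=[\langle\phi,\widehat w_h(Y)\rangle]_0^H$.

**Rewards.** Let $\tau=\varepsilon/H$. To obtain one label at step $h$, follow $p$ up to that step and draw the action from

$$q_h(a\mid x)=\frac{\tau}{A(\tau+c_h(x,a))}\quad\text{for }a\ne\pi_h^0(x),\tag{6}$$

with the remaining mass on $\pi_h^0(x)$. Request the label, and finish the episode with $\pi^0$. Let $\mathcal E$ be the oracle's error rate (Assumption 2), and let $k(\varepsilon)$ be the least positive integer $k$ with $\mathcal E(k)\le\varepsilon^2/(L^4dAH^2)$. For each $h$, collect $k(\varepsilon)$ labels and let $f_h$ be the oracle's fit.

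**Planning.** Call COVER a third time, with $\sigma^2\equiv H$. Using its $\widehat P_h$ and $V'_{H+1}=0$, compute

$$Q_h'=\big[f_h+y_h+\widehat P_h(V_{h+1}'-V_{h+1})\big]_0^{H-h+1},\qquad V_h'=\max_aQ_h'(\cdot,a).\tag{7}$$

These data are collected after $f$ is fixed, so no covering number of the reward class enters.

## 4 THEORETICAL ANALYSIS

### 4.1 ARBITRARY REWARDS

**Assumption 1.** *$\|\phi\|_2\le1$, and $\|\int v\,d\mu_h\|_2\le\sqrt d$ whenever $\|v\|_\infty\le1$.*

**Assumption 2.** *Given $k$ i.i.d. labeled pairs from any distribution $\mathcal D$ at step $h$, the oracle returns a $[0,1]$-valued $f$ with $\mathbb E_{\mathcal D}(f-r_h)^2\le\mathcal E(k)$, with probability at least $1-\delta/(2HL)$. The function $\mathcal E$ is known and nonincreasing on $[1,\infty)$, while $k\mathcal E(k)$ is nondecreasing and at least $1$.*

The normalization in [GLMDP] implies Assumption 1. Assumption 2 allows improper oracles, and $\mathcal E$ may include an approximation error.

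**Theorem 1** (Regret of CRVI). *Under Assumptions 1–2, let $HL\le N\le T$. CRVI requests at most $N$ labels and calls the oracle at most $HL$ times. Its remaining running time is polynomial in $d,H,A,T,L$, counting evaluations of $\phi$ and of fitted functions as single operations. With probability at least $1-\delta$,*

$$\mathrm{Reg}(T)=\widetilde O\Big(TH\sqrt{dA\,\mathcal E(N/H)}+d^4H^4\Big).$$

Least squares over a finite class $\mathcal R$ of $[0,1]$-valued functions containing every $r_h$ has the standard rate $\mathcal E(k)=O(\log(|\mathcal R|HL/\delta)/k)$. This gives the following.

**Corollary 1.** *For such a class with $|\mathcal R|\ge2$, $\mathrm{Reg}(T)=\widetilde O\big(T\sqrt{dAH^3\log|\mathcal R|/N}+d^4H^4\big)$.*

For $N=T$ the leading term is $\sqrt{dAH^3T\log|\mathcal R|}$. More generally, a regression rate $k^{-a}$ yields regret of order $T^{1-a/2}$.

**Theorem 2** (Lower bound). *Let $d,A\ge2$ with $dA\ge16$, and let $K=\lfloor H/(1+\lceil\log_Ad\rceil)\rfloor\ge1$. Let $N\ge1$ and $\bar R\ge(16dAT)^2$. There are transitions satisfying (1) and Assumption 1, and a class with $|\mathcal R|\le \bar R$, for which the following holds. Every learner that knows the transitions and requests at most $N$ labels has, for some $r_1,\dots,r_H\in\mathcal R$,*

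$$\mathbb E\,\mathrm{Reg}(T)=\Omega\Big(T\min\Big\{K,\sqrt{dAK^3\log \bar R/N}\Big\}\Big).$$

Since $K=\widetilde\Theta(H)$, this matches the first term of Corollary 1, capped by the trivial bound $HT$. Up to logarithmic factors, not knowing the transitions therefore adds at most $d^4H^4$ to the worst-case regret.

**Comparison with existing work.** Bonus-based methods need a bounded eluder dimension, which can be of order $|\mathcal R|$. The coverability analysis of Xie, Foster, Bai, Jiang and Kakade (2023) applies to (1) and gives $\mathrm{poly}(H)\sqrt{dA(d+\log|\mathcal R|)T}$. It observes every reward, and it optimizes globally over a confidence set, a step with no known reduction to regression.

### 4.2 PARAMETRIC REWARDS

**Assumption 3.** *All labels are available, and one of the following holds.*

*(i) $r$ is known.*

*(ii) $r_h=\langle\phi,\theta_h\rangle$ with $\|\theta_h\|_2\le\sqrt d$.*

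*(iii) $r_h=g(\langle\phi_r,\theta_h\rangle)$ for known $g$ and $\phi_r\in\mathbb R^{d_r}$, with $\|\phi_r\|_2\le1$ and $\|\theta_h\|_2\le\kappa$. On $[-\kappa,\kappa]$, $1/\kappa\le\dot g\le\kappa$ and $|\ddot g|\le\kappa$.*

Case (iii) is the GLMDP. There we treat $\kappa$ as a constant, write $\phi_p\in\mathbb R^{d_p}$ for the transition features, and set $d=2(d_p+d_r)$.

**Theorem 3** (Linear MDPs and GLMDPs). *Under Assumptions 1 and 3, CRVI with the reward step of Appendix F runs in polynomial time. With probability at least $1-\delta$,*

$$\mathrm{Reg}(T)=\widetilde O\big(\sqrt{dH^3T}+d^4H^4\big).$$

The first term is optimal. Tabular MDPs with $S$ states, two actions and known rewards have $d=2S$. They force regret $\Omega(\sqrt{SH^3T})$ when $H\gtrsim\log S$ and $T\gtrsim HS$ (Domingues, Ménard, Kaufmann and Valko, 2021).

**Comparison with existing online results.** The explicit bound in Theorem 3 of [GLMDP] has order $d_rH\sqrt T+\sqrt{d_p^3H^4T}$. We reduce its transition term by a factor $d_p\sqrt H$, and its reward term when $d_r>H$. For linear MDPs, LSVI-UCB++ attains $\widetilde O(d\sqrt{H^3T}+d^7H^8)$ (He, Zhao, Zhou and Gu, 2023, arXiv:2212.06132). The matching lower bound of Zhou, Gu and Szepesvári (2021) uses exponentially many actions. Theorem 3 shows that a factor $\sqrt d$ disappears when $A$ is polynomial.

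## 5 DISCUSSION AND CONCLUSION

The separation of rewards from linear transitions does not depend on a parametric reward. Any regression method can be used, and its prediction error controls the regret at the optimal worst-case rate.

The results have limits. CRVI requests at most one label per episode in Theorem 1, so for $T<N\le HT$ a factor of at most $\sqrt H$ remains between Corollary 1 and Theorem 2. Optimality is over classes of a given size, and structured classes can be easier, as Theorem 3 shows. The action set is finite and $\phi$ is known. We have not optimized the additive term or the logarithmic factors.

## A RELATED WORKS

**Regression-based RL.** Rule (6) is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Theorem 1 extends to linear transitions the offline-oracle reduction of Simchi-Levi and Xu (2022) for contextual bandits. Our epoch induction follows theirs and that of Agarwal, Hsu, Kale, Langford, Li and Schapire (2014). Hu, Qian and Simchi-Levi (2026, arXiv:2605.00393) obtain $T^{3/4}$ regret in linear MDPs from density estimation and planning oracles.

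Huang and Cheng (2026, arXiv:2612.28975) prove matching PAC bounds of order $H^4dA\log|\Theta|/\varepsilon^2$ for low-rank MDPs with known rewards and a transition class $\Theta$. They also get linear dependence on $d$ from an $\ell_1$-type bound for nonnegative test functions. They learn the features, but do not treat regret or unknown rewards.

**Few labels and few actions.** Efroni, Merlis, Saha and Mannor (2021, arXiv:2102.03400) study regret under label budgets in bandits and tabular MDPs. Kong and Yang (2022, arXiv:2304.08944) bound label complexity under eluder-dimension and margin conditions. Dai, Luo, Wei and Zimmert (2023, arXiv:2301.12942) obtain $H^3\sqrt{dT}$ regret against adversarial losses, given a simulator.

**Borrowed techniques.**

- Weights $1/u$ are online $\ell_1$ Lewis weights (Cohen and Peng, 2015; Woodruff and Yasuda, 2023). He, Zhou, Zhang and Gu (2022) use such weights against corruption, and Zhou and Gu (2022) combine uncertainty and variance weights.
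- Treating the bonus as a reward follows Wang, Du, Yang and Salakhutdinov (2020). Wagenmaker, Chen, Simchowitz, Du and Jamieson (2022, arXiv:2201.11206) use first-order bounds to build covers cheaply.
- Controlling step $h$ through the features at step $h-1$ follows Agarwal, Kakade, Krishnamurthy and Sun (2020).
- Saving $\sqrt d$ with independent samples goes back to Auer (2002).
- Reference values and total variance are used as in Azar, Munos and Kappen (2013) and Sidford, Wang, Wu, Yang and Ye (2018).

## B ALGORITHM PSEUDOCODE

**Algorithm B.1** Cover-and-Regress Value Iteration (CRVI), halted after $T$ episodes

1. Set $Q\equiv0$, $\varepsilon=2H$, $N_0=\lfloor N/(HL)\rfloor$ and $\varepsilon_*=L^2H\sqrt{dA\,\mathcal E(N_0)}$.
2. While $\varepsilon\ge\varepsilon_*$:
   1. Call COVER$(c,\varepsilon,\sqrt H)$ and compute $\sigma$ by (4).
   2. Call COVER$(c,\varepsilon,\sigma)$, replay its mixture $p$, and compute $y$ by (5).
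   3. Collect labels using $p$ and (6), and fit $f$.
   4. Call COVER$(c,\varepsilon,\sqrt H)$ and compute $Q'$ by (7).
   5. Set $Q\leftarrow Q'$ and $\varepsilon\leftarrow\varepsilon/2$.
3. Play the greedy policy of $Q$ in all remaining episodes.

## C PROOF OF PROPOSITION 1

Telescoping $V_h=c_h+r_h+P_hV_{h+1}-\zeta_h$ gives

$$V^\pi=V_1(x_1)-G(\pi)+\mathbb E_\pi\sum_h\zeta_h.\tag{C.1}$$

Hence $V_1(x_1)-\frac32G(\pi)-\frac\varepsilon2\le V^\pi\le V_1(x_1)+\frac\varepsilon2$ for all $\pi$. This proves (a).

For (b), let $G'$ be the cost functional of $Q'$. Subtracting the two instances of (C.1) gives

$$\big|G(\pi)-G'(\pi)-V_1(x_1)+V_1'(x_1)\big|\le\tfrac23(G(\pi)+\varepsilon).$$

Taking $\pi=\pi^0$ shows that $V_1(x_1)-V_1'(x_1)\le\frac23\varepsilon$. Therefore $G\le3G'+4\varepsilon$, and $\frac1{20}(G+\varepsilon)\le\frac12(G'+\varepsilon/2)$. ∎

## D PROOF OF THEOREM 1

**Conventions.** Call a quantity *moderate* if it is bounded by a fixed polynomial in $d,H,A,T,L,1/\delta$. An epoch after the first starts only if its predecessor ended within $T$ episodes, which forces $1/\varepsilon\le2\sqrt T$. So there are at most $L$ epochs, and $m,n,1/\alpha$ are moderate.

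We choose $C_0$ so large that $L$ exceeds each constant multiple of the logarithm of a moderate quantity that arises below. "With high probability" (w.h.p.) means with conditional probability at least $1-\delta/L^2$ given the past, simultaneously for all $h$. Each epoch uses $O(1)$ such events. Together with the oracle guarantees, all of them hold with probability at least $1-\delta$, and we work on that event. We analyze each epoch that starts as if it were completed. The parameters satisfy

$$\eta\Xi=4\beta/L,\qquad m\le8\beta dHL^2/\varepsilon,\qquad m/(n\alpha)\le256\beta^2/L^2.\tag{D.1}$$

Fix an epoch in which $Q$ is $\varepsilon$-accurate. Steps 1–4 show that $Q'$ is $\varepsilon/2$-accurate. The first and third calls to COVER satisfy the hypothesis (G.1) of Lemma G.3, since $\sigma^2\equiv H$ there.

**Step 1: variances.** Apply Lemma G.2 to the first call, with $v=V_{h+1}^2$ and $v=HV_{h+1}$. By (D.1) and $\varepsilon\le2H$, each error is at most

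$$(\eta mH^2+\beta/2)u_h\le2H^2\beta u_h/\varepsilon .$$

After clipping to $[0,H^2]$, each error is at most $2H^2b_h/\varepsilon$. So the middle term of (4) is within $6H^2b_h/\varepsilon$ of $\mathrm{Var}_h:=P_hV_{h+1}^2-(P_hV_{h+1})^2$, and

$$H+\mathrm{Var}_h\le\sigma_h^2\le H+\mathrm{Var}_h+12H^2b_h/\varepsilon.\tag{D.2}$$

For every $\pi$, shifting the index in the sum of squares gives

$$\mathbb E_\pi\sum_h\mathrm{Var}_h\le\mathbb E_\pi\sum_h\big(V_h^2-(P_hV_{h+1})^2\big)\le2H\,\mathbb E_\pi\sum_h(c_h+r_h+|\zeta_h|)\le\frac{6H^2}\varepsilon(G(\pi)+\varepsilon).$$

With (D.2) and Lemma G.3(b), this proves (G.1) for the second call. In Steps 2 and 3, the objects $p,\Lambda,u,b$ come from that call.

**Step 2: transitions.** By (D.2), Lemma G.5 applies to $Y_i=V_{h+1}(x_{i,h+1})$. Thus $|y_h-P_hV_{h+1}|\le b_h$ outside the exceptional set, and the error is at most $H$ on it. Lemma G.3(b) gives

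$$\mathbb E_\pi\sum_h|y_h-P_hV_{h+1}|\le2(G(\pi)+\varepsilon)/L\quad\text{for all }\pi.\tag{D.3}$$

**Step 3: rewards.** Let $s_h(x)=\sum_aq_h(a\mid x)(f_h-r_h)^2(x,a)$. The oracle guarantees $\mathbb E_ps_h\le\varepsilon^2/(L^4dAH^2)$. Every action, including the greedy one, has $q_h\ge\tau/(A(\tau+c_h))$. By the AM–GM inequality,

$$|f_h-r_h|\le\min\Big\{1,\sqrt{(\tau+c_h)As_h/\tau}\Big\}\le\frac{\tau+c_h}L+v_h,\qquad v_h:=\min\{1,LAs_h/\tau\}.$$

The function $v_h$ depends on the state alone, and $v_1(x_1)\le\varepsilon/L$.

For $h\ge2$, write $P_{h-1}v_h=\langle\phi,w\rangle$ with $\|w\|_2\le\sqrt d$. This function is nonnegative, so $\mathbb E_p|\langle\phi(z_{h-1}),w\rangle|=\mathbb E_pv_h$. Lemma G.4(a) and (D.1) give

$$\|w\|_{\Lambda_{h-1}}\le2\sqrt{\lambda d}+4m\,\mathbb E_pv_h\le2\sqrt{\lambda d}+32\beta/L\le\beta .$$

Hence $P_{h-1}v_h\le\min\{1,\beta u_{h-1}\}\le b_{h-1}$ everywhere. Summing over $h$ and using Lemma G.3(b),

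$$\mathbb E_\pi\sum_h|f_h-r_h|\le3(G(\pi)+\varepsilon)/L\quad\text{for all }\pi.\tag{D.4}$$

**Step 4: planning.** Now let $\pi_s,u,b$ come from the third call. Put $D_h=V_h'-V_h$ and $e_h=|f_h-r_h|+|y_h-P_hV_{h+1}|$. By (D.3), (D.4) and Lemma G.3(b),

$$\mathbb E_\pi\sum_h(e_h+b_h)\le6(G(\pi)+\varepsilon)/L\quad\text{for all }\pi.\tag{D.5}$$

We show by backward induction that $|\zeta_h'|\le e_h+b_h$. Assume this for all steps $j>h$. We have $D_j=\max_a(Q_j'-Q_j-c_j)$, and some action has zero cost. Therefore

$$|D_j|\le\max_a\big(|Q_j'-Q_j|-c_j\big),\qquad|Q_j'-Q_j|\le|\zeta_j|+|\zeta_j'|+P_j|D_{j+1}| .$$

Let $\tilde\pi$ follow $\pi_s$ through step $h$ and then play the actions attaining these maxima. Definition 1 and (D.5) give

$$\mathbb E_{\pi_s}|D_{h+1}|\le\mathbb E_{\tilde\pi}\sum_{j>h}(|\zeta_j|+|\zeta_j'|-c_j)\le G(\tilde\pi)+\varepsilon-\mathbb E_{\tilde\pi}\sum_{j>h}c_j\le G(\pi_s)+\varepsilon .$$

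By Lemma G.3(a), $\sum_s\mathbb E_{\pi_s}|D_{h+1}|\le\Xi$.

For $h<H$, the function $D_{h+1}$ has the form

$$\max_a\,[f_{h+1}+y_{h+1}+\langle\phi,w\rangle]_0^{H-h}-V_{h+1}$$

with $\|w\|_2$ moderate, and $D_{H+1}=0$. This class is fixed before the third call and is small in the sense of Lemma G.2. That lemma gives

$$|(\widehat P_h-P_h)D_{h+1}|\le(\eta\Xi+\beta/2)u_h\le\beta u_h .$$

The clipping interval in (7) contains $r_h+P_hV_{h+1}'$. So $|\zeta_h'|\le\min\{H,e_h+\beta u_h\}\le e_h+b_h$, which completes the induction. By (D.5) and Proposition 1(b), $Q'$ is $\varepsilon/2$-accurate.

**Step 5: labels and regret.** Since $\varepsilon\ge\varepsilon_*$, we have $k(\varepsilon)\le N_0$. So at most $LHN_0\le N$ labels are requested. Proposition 1(a) bounds the regret within an epoch as follows.

- The three calls to COVER cost at most $6\Xi$, by Lemma G.3(a).
- Since $G(p)\le\varepsilon$, the replays cost at most $3\varepsilon\min\{n,T\}=O(\Xi+\sqrt{dH^3L^5T})$.
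- A labeling policy has $G\le\varepsilon+\tau\le2\varepsilon$, so labeling costs at most $5\varepsilon Hk(\varepsilon)$.

Minimality of $k(\varepsilon)$ and monotonicity of $k\mathcal E(k)$ give $(k(\varepsilon)-1)\varepsilon^2\le N_0\varepsilon_*^2$. The labeling cost is therefore $O(HN_0\varepsilon_*+H^2)=O(T\varepsilon_*+H^2)$.

After the last epoch, each episode costs at most $\varepsilon_*$. Summing over the epochs,

$$\mathrm{Reg}(T)=\widetilde O\big(T\varepsilon_*+\sqrt{dH^3T}+d^4H^4\big).\tag{D.6}$$

Finally, $\mathcal E(N_0)\le2L\,\mathcal E(N/H)$. Also $\mathcal E(N/H)\ge H/T$, so the middle term is absorbed by the first term in the theorem. All computations are ridge regressions and maximizations over $A$ actions, which gives the running time. ∎

## E PROOF OF THEOREM 2

**Construction.** Let $\ell=\lceil\log_Ad\rceil$ and $M=\lfloor\bar R/(dA)\rfloor$. Then $M\ge256T^2$ and $M\ge\sqrt{\bar R}$. An episode consists of $K$ blocks of $\ell+1$ steps, and any remaining steps are spent in an idle state.

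In each block, the first $\ell$ actions move deterministically down a tree of degree at most $A$ to one of $d$ leaves. At leaf $i$ the state is $(i,\xi)$, where $\xi$ is a fresh uniform element of $\{\pm1\}^M$. The last action ends the block. Let $\phi$ be the unit vector that indexes the next node within its level. Then (1) and Assumption 1 hold.

For $k\in[d]\times[A]$ and $j\in[M]$, let $r^{k,j}$ equal $\frac12$ away from the leaves, and set

$$r^{k,j}((i,\xi),a)=\tfrac12+\Delta\,\xi_j\mathbf 1\{(i,a)=k\},\qquad\Delta=\min\Big\{\tfrac14,\tfrac1{32}\sqrt{dAK\log M/N}\Big\}.$$

These functions form $\mathcal R$, and labels are Bernoulli. Each block draws its own $(k,j)$ uniformly and independently. Let $\mathbb P$ be the resulting law.

Relative to the baseline $\frac12$, the optimal policy gains $\Delta/2$ per block. Fix a block, and let $F_t$ be the event that the learner plays its pair $k$ in episode $t$. The learner's expected gain there is at most $\Delta\,\mathbb P(F_t)$.

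**The pair $k$ is hard to detect.** Let $n_0=\lfloor\log M/(8\Delta^2)\rfloor$. We modify the fixed block in two ways. Under $\widetilde{\mathbb P}$, the labels of pair $k$ after its first $n_0$ are fair coins. Under $\mathbb P_0$, all labels in the block are fair.

Condition on $k$ and on the parameters of the other blocks. The likelihood ratio of the learner's transcript under $\widetilde{\mathbb P}$ against $\mathbb P_0$ is $Z_T$, where

$$Z_t=\frac1M\sum_jZ_t^j,\qquad Z_t^j=\prod\big(1+2\Delta\,\xi_j(2R-1)\big).$$

The product runs over those of the first $n_0$ labels of pair $k$ that are received by episode $t$. Under $\mathbb P_0$, each factor has conditional mean $1$ and conditional second moment $1+4\Delta^2$. Hence $\mathbb E_0(Z_t^j)^2\le(1+4\Delta^2)^{n_0}\le\sqrt M$.

The martingale $Z_t$ satisfies $|Z_t-Z_{t-1}|\le\frac{2\Delta}M|\sum_jZ_{t-1}^j\xi_{t,j}|$, and $\xi_t$ is independent of earlier episodes. So

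$$\mathbb E_0(Z_T-1)^2\le4\Delta^2T/\sqrt M\le1/64 .$$

The laws of $(k,\text{transcript})$ under $\widetilde{\mathbb P}$ and $\mathbb P_0$ are thus within $1/16$ in total variation.

**Counting labels.** Let $N'=8N/K$. Let $E$ be the event that pair $k$ receives more than $n_0$ of the block's first $\lfloor N'\rfloor$ label requests. Under $\mathbb P_0$, $k$ is independent of the transcript, so

$$\mathbb P_0(E)\le\frac{N'}{(n_0+1)dA}\le\frac1{16},\qquad\mathbb P_0(F_t)=\frac1{dA}\le\frac1{16}.$$

The laws $\mathbb P$ and $\widetilde{\mathbb P}$ agree until request number $n_0+1$ for pair $k$ is answered. Writing $N_{\rm bl}$ for the number of labels in the block, we get

$$\mathbb P(F_t)\le\mathbb P(N_{\rm bl}>N')+\widetilde{\mathbb P}(E)+\widetilde{\mathbb P}(F_t)\le\mathbb P(N_{\rm bl}>N')+\tfrac14 .$$

At most $K/8$ blocks can exceed $N'$ labels. So the average of $\mathbb P(F_t)$ over blocks is at most $3/8$, and the Bayesian regret is at least $TK\Delta/8$. ∎

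## F PROOF OF THEOREM 3

Set $\varepsilon_*=0$ and replace the reward step as described below. It suffices to prove (D.4) with $3$ replaced by a constant, using at most $n$ further replays of $p$. The rest of Appendix D then gives (D.6) without its first term.

In case (i), take $f=r$.

In case (ii), take the labels of the $n$ replays as responses in (5), and let $f_h=[\langle\phi,\widehat w_h(Y)\rangle]_0^1$. Lemma G.5 gives the claim exactly as in Step 2.

In case (iii), use $\phi=(\phi_p,\phi_r)/\sqrt2$, padded with zeros to dimension $d$. Assumption 1 still holds, and $\langle\phi_r,\theta_h\rangle$ is linear in $\phi$. From $n$ additional labeled replays of $p$, compute a pilot $\tilde\theta_h$. It minimizes, over $\|\theta\|_2\le\kappa$, the empirical sum of the convex loss

$$\mathcal L_\theta=-R\langle\phi_r,\theta\rangle+\int_0^{\langle\phi_r,\theta\rangle}g .$$

Put $\Delta_\theta=\langle\phi_r,\theta-\theta_h\rangle$. The excess loss $\mathcal L_\theta-\mathcal L_{\theta_h}$ has magnitude $O(|\Delta_\theta|)$ and conditional mean at least $\Delta_\theta^2/(2\kappa)$. Apply Lemma G.1(a) with a small constant $\chi$ on a net of the ball. W.h.p., for all $\theta$, the summed excess loss is at least $n\mathbb E_p\Delta_\theta^2/(4\kappa)-O(dL)$. Hence $n\mathbb E_p\Delta_{\tilde\theta_h}^2=O(dL)$.

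On the $n$ replays used in (5), let $t_i=\langle\phi_r(z_i),\tilde\theta_h\rangle$, and take the usual GLM working response

$$Y_i=t_i+\frac{R_i-g(t_i)}{\dot g(t_i)} .$$

Condition on the pilot. Then $Y_i$ is bounded, and by Taylor's theorem its conditional mean is $\langle\phi_r(z_i),\theta_h\rangle+O(\Delta_{\tilde\theta_h}(z_i)^2)$. By Lemma G.1(b), these remainders sum to $O(dL)$ w.h.p., so Lemma G.5 applies. Set

$$f_h=\big[g([\langle\phi,\widehat w_h(Y)\rangle]_{-\kappa}^\kappa)\big]_0^1 .$$

Outside the exceptional set, $|f_h-r_h|\le\kappa b_h$. Lemma G.3(b) finishes the proof. ∎

## G TECHNICAL LEMMAS

We use the conventions of Appendix D.

**Lemma G.1** (Freedman-type bounds). *Let $\mathbb E_s$ denote expectation given the past. Each inequality below holds for all partial sums with probability at least $1-\delta'$.*

*(a) For martingale differences $|\xi_s|\le b$ and fixed $0<\chi\le1/b$,*
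$$\sum\xi_s\le\chi\sum\mathbb E_s\xi_s^2+\log(1/\delta')/\chi .$$

*(b) For adapted $Y_s\in[0,b]$, each of $\sum Y_s$ and $\sum\mathbb E_sY_s$ is at most twice the other plus $4b\log(1/\delta')$.*

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp(\chi\sum\xi_s-\chi^2\sum\mathbb E_s\xi_s^2)$ is a supermartingale. Ville's inequality gives (a). For (b), take $\xi_s=\pm(Y_s-\mathbb E_sY_s)$ and $\chi=1/(2b)$. ∎

Call a class of functions $\mathcal S\to[-B,B]$ *small* if, at every inverse-moderate scale, it has a sup-norm net whose log-size is at most $d^2$ times the logarithm of a moderate quantity.

**Lemma G.2** (Weighted regression). *Fix a small class before a call to COVER. W.h.p., the following holds for all $t,h$ and all $v$ in the class. With $S=\sum_{s<t}\mathbb E_{\pi_s}|v(x_{h+1})|$ and $\widehat S=\sum_{s<t}|v(x_{s,h+1})|$,*

$$|\widehat P_{t,h}v-P_hv|\le(\eta S+\beta/2)\,u_{t,h},\qquad S\le2\widehat S+\beta,\qquad\widehat S\le2S+\beta .$$

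*Proof.* Drop $h$, and write $\phi_s,u_s,\omega_s$ for the values at $z_{s,h}$. Let $\xi_s=v(x_{s,h+1})-P_hv(z_{s,h})$ and $P_hv=\langle\phi,w\rangle$. By (2),

$$|\widehat P_tv-P_hv|=\Big|\phi^\top\Lambda_t^{-1}\Big(\sum_{s<t}\omega_s\phi_s\xi_s-\lambda w\Big)\Big|\le u_t\Big(\sup_{\|y\|_{\Lambda_t}\le1}\sum_{s<t}\omega_s\langle\phi_s,y\rangle\xi_s+B\sqrt{\lambda d}\Big).$$

Any such $y$ lies in the Euclidean unit ball. Since $\Lambda_s\preceq\Lambda_t$, it also satisfies $|\omega_s\langle\phi_s,y\rangle|\le\omega_su_s\le1$. We may therefore clip these coefficients to $[-1,1]$.

For fixed $y$ and $v$, the clipped summands are martingale differences across episodes. They are bounded by $2B$, with conditional second moment at most $B\,\mathbb E_{\pi_s}|v(x_{h+1})|$. Apply Lemma G.1(a) with $\chi=\eta/B$ on nets for $y$ and $v$. The sums have moderate Lipschitz constants in $(y,v)$, so the discretization error can be made at most $1$. The supremum is then at most

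$$\eta S+Bd^2L/\eta+1=\eta S+\beta/L+1 .$$

Also $B\sqrt{\lambda d}\le\beta/L$, which proves the first claim. Lemma G.1(b) on the net for $v$ proves the other two. ∎

**Lemma G.3** (Guarantee of COVER). *Suppose that*

$$\mathbb E_\pi\sum_h\sigma_h^2\le8H^2(G(\pi)+\varepsilon)/\varepsilon\quad\text{for all }\pi.\tag{G.1}$$

*Then, w.h.p.:*

*(a) $\sum_s(G(\pi_s)+\varepsilon)\le\Xi$, and hence $G(p)\le\varepsilon$.*

*(b) $\mathbb E_\pi\sum_hb_h\le(G(\pi)+\varepsilon)/L$ for every $\pi$.*

*Proof.* Given $c$, the function $W_{t,h}$ is determined by the matrix $\Lambda_{t,h}^{-1}$, one vector and the scalar $\rho_{t,h}$, all of moderate norm. It is $\frac12$-Hölder in these parameters with a moderate constant. So all these functions lie in a small class. Put $S_{t,h}=\sum_{s<t}\mathbb E_{\pi_s}W_{t,h}(x_h)$. Lemma G.2 gives

$$|(\widehat P_{t,h}-P_h)W_{t,h+1}|\le\rho_{t,h}u_{t,h},\qquad2\rho_{t,h}\le8\eta S_{t,h+1}+\gamma/4 .$$

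Substituting into (3),

$$\min\big\{B,\ P_hW_{t,h+1}+(\tfrac34\gamma-8\eta S_{t,h+1})u_{t,h}\big\}\le J_{t,h}+c_h\le P_hW_{t,h+1}+\gamma u_{t,h}.\tag{G.2}$$

(a) Let $X=\sum_s(G(\pi_s)+\varepsilon)$ and $U_h=\sum_s\mathbb E_{\pi_s}u_{s,h}$, summing over the episodes played. In each of them, the upper bound in (G.2) gives

$$\varepsilon<W_{s,1}(x_1)\le\gamma\,\mathbb E_{\pi_s}\sum_hu_{s,h}-G(\pi_s).$$

Thus $X\le\gamma\sum_hU_h$.

At a fixed step, $\det\Lambda_{s+1}=(1+\omega_su_s^2)\det\Lambda_s$ and $\omega_su_s^2\le1$. Hence $\sum_s\omega_su_s^2\le2d\log(1+m/\alpha)$. By Lemma G.1(b), $\sum_s\mathbb E_{\pi_s}[\omega_{s,h}u_{s,h}^2]\le dL$. The pointwise inequality $u\le\omega u^2+\alpha\sigma^2$ and (G.1) now give

$$\sum_hU_h\le dHL+X/(2\gamma).$$

So $X\le\Xi$ and $\sum_hU_h\le2dHL$. Since $m\varepsilon>\Xi$, we have $G(p)\le X/m\le\varepsilon$. For the same reason, fewer than $m$ episodes are played, so the routine stops at some $t$ with $W_{t,1}(x_1)\le\varepsilon$.

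(b) Drop this final index $t$. We first bound $S^*=\max_hS_h$. Since $P_hW_{h+1}\le B$, the lower bound in (G.2) implies, for every $z=(x,a)$,

$$W_h(x)\ge P_hW_{h+1}(z)-8\eta S^*u_h(z)-c_h(z).$$

Take expectations under each $\pi_s$, sum over $s$, and use $u_h\le u_{s,h}$:

$$S_{h+1}\le S_h+8\eta S^*U_h+\sum_s\mathbb E_{\pi_s}c_h .$$

As $S_1\le(t-1)\varepsilon$, we obtain $S^*\le X+16\eta dHL\,S^*$. So $S^*\le2\Xi$, and $8\eta S^*\le\gamma/4$ by (D.1). Inequality (G.2) becomes

$$J_h\ge\min\{B,\ P_hW_{h+1}+\tfrac\gamma2u_h\}-c_h .$$

For any $\pi$, backward induction now gives

$$W_h(x_h)\ge\mathbb E_\pi\Big[\min\Big\{B,\frac\gamma2\sum_{j\ge h}u_j\Big\}-\sum_{j\ge h}c_j\ \Big|\ \text{history up to }x_h\Big].$$

The inductive step uses $c_j\ge0$ and $\min\{B,a+b\}\le a+\min\{B,b\}$ for $a\ge0$. Take $h=1$. Since $W_1(x_1)\le\varepsilon$ and $\min\{B,\frac\gamma2\sum_hu_h\}\ge L\sum_hb_h$, claim (b) follows. ∎

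**Lemma G.4** (From the run to its mixture). *W.h.p., the output of COVER and the $n$ replays of $p$ satisfy:*

*(a) $\|y\|_{\Lambda_h}\le2\sqrt\lambda\|y\|_2+4m\,\mathbb E_p|\langle\phi(z_h),y\rangle|$ for all $y\in\mathbb R^d$.*

*(b) $\Lambda_h\preceq2\Gamma_h$.*

*Proof.* Drop $h$. By homogeneity it suffices to consider $\|y\|_\Lambda=1$. Then $|\langle\phi,y\rangle|\le u\le u_s\le\lambda^{-1/2}$ and $\omega_s\le\omega$ pointwise. In particular $\omega_s\langle\phi_s,y\rangle^2\le\lambda^{-1/2}$.

Apply Lemma G.1(b) to $\min\{\omega_s\langle\phi_s,y\rangle^2,\lambda^{-1/2}\}$ on a net of the Euclidean unit ball. The additive error is $O(dL/\sqrt\lambda)=O(1/L)$, so

$$1=\lambda\|y\|_2^2+\sum_s\omega_s\langle\phi_s,y\rangle^2\le\lambda\|y\|_2^2+2m\,\mathbb E_p[\omega\langle\phi,y\rangle^2]+\tfrac14.\tag{G.3}$$

Claim (a) follows from $\lambda\|y\|_2^2\le\sqrt\lambda\|y\|_2$ and $\omega\langle\phi,y\rangle^2\le|\langle\phi,y\rangle|$.

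For (b), condition on the run. The variables $\omega(z_i)\langle\phi(z_i),y\rangle^2$ are i.i.d. in $[0,\lambda^{-1/2}]$. Lemma G.1(b) on a net of $\{\|y\|_\Lambda=1\}$ gives

$$n\,\mathbb E_p[\omega\langle\phi,y\rangle^2]\le2\sum_i\omega(z_i)\langle\phi(z_i),y\rangle^2+\tfrac18 .$$

Substituting into (G.3) and using $m\le n$ gives $y^\top\Gamma y\ge\frac12$. ∎

**Lemma G.5** (Regression on the replays). *Suppose that, given $z_1,\dots,z_n$, the responses in (5) are independent, are bounded by $O(H)$, and have variances $O(\sigma_h^2(z_i))$. Suppose their means are $\langle\phi(z_i),w\rangle+o_i$, where $\|w\|_2=O(H\sqrt d)$ and $\sum_i|o_i|=O(dL)$. Then w.h.p. the exceptional set*

$$\mathcal B_h=\{z:|\langle\phi(z),\widehat w_h(Y)-w\rangle|>\beta u_h(z)\}$$

*satisfies $\mathbb P_\pi(z_h\in\mathcal B_h)\le\varepsilon/(LH^2)$ for all $\pi$ simultaneously.*

*Proof.* Condition on $z_1,\dots,z_n$, on the event of Lemma G.4(b). Fix $z$, and write $\phi=\phi(z)$, $u=u_h(z)$ and $k_i=\frac{4m}n\omega_h(z_i)\phi^\top\Gamma_h^{-1}\phi(z_i)$. Then

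$$\langle\phi,\widehat w_h-w\rangle=\sum_ik_i(Y_i-\mathbb EY_i)+\sum_ik_io_i-\lambda\phi^\top\Gamma_h^{-1}w .$$

We have $\Gamma_h^{-1}\preceq2\Lambda_h^{-1}$, $\omega_hu_h\le1$ and $\omega_h\sigma_h^2\le1/\alpha$. With (D.1), these give

$$|k_i|\le8u,\qquad\sum_ik_i^2\sigma_h^2(z_i)\le\frac{8m}{n\alpha}u^2=O(\beta^2u^2/L^2).$$

The last two terms of the decomposition are $O(dL+H\sqrt{\lambda d})\,u\le\beta u/2$ in total. For the first, apply Lemma G.1(a) to both signs with $\chi=4L/(\beta u)$. Its absolute value is at most $O(\beta u/L)+\beta u/4\le\beta u/2$, except with any prescribed inverse-moderate probability $\delta'$. So each fixed $z$ lies in $\mathcal B_h$ with probability at most $\delta'$.

Under every policy, the law of $x_h$ is dominated by one fixed measure $\nu_h$. Take $\nu_1$ to be the point mass at $x_1$, and $\nu_h=\sum_{j=1}^d|\mu_{h-1,j}|$ for $h\ge2$. By Assumption 1, $\nu_h(\mathcal S)\le d^{3/2}$. Fubini's theorem gives

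$$\mathbb E\,\nu_h\{x:(x,a)\in\mathcal B_h\text{ for some }a\}\le d^{3/2}A\delta' .$$

For a small enough inverse-moderate $\delta'$, Markov's inequality and a union bound over $h$ complete the proof. ∎
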